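# Limits of Gradient Projection against Client-Drift in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Federated Learning (FL), local training on non-IID data pulls the averaged model away from the global optimum. FedZMG counters this client-drift by removing one direction, the all-ones vector, from every local gradient. This paper studies how much the removal of one direction can achieve. The clients are smooth and strongly convex and all participate. As in the analysis of FedZMG, the initial model is correct along the removed direction. Three results are proved.

1. A fixed direction can create drift. On two quadratic clients with exact gradients, FedAvg coincides with centralized gradient descent, while FedZMG needs $\Omega(1/\epsilon)$ rounds to reach distance $\epsilon$. This holds for two or more local steps and every non-increasing learning rate schedule bounded by $1/L$.
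2. An ideal direction always exists. For every instance, schedule bounded by $1/L$, and horizon, some direction deletes all heterogeneity terms from the convergence bound.
3. A useful direction can be exponentially hard to find. With a constant learning rate and a fixed number of local steps (at least two), merely matching the limiting error of FedAvg can require $2^{\Omega(d)}$ gradient queries in dimension $d$, even when the optimum is known.

**Index Terms:** Federated Learning, Zero Mean Gradients, client-drift, lower bounds, query complexity.

## I. INTRODUCTION

Federated Learning trains one model on data held by many clients [2]. To save communication, each client takes $E$ gradient steps before the server averages the models. When the clients have different objectives, these steps bias the average. This effect is known as client-drift.

Zantalis, Zervas and Koulouras [1] proposed FedZMG, which subtracts the mean from each local gradient and needs no extra communication. For strongly convex clients they derive the error recursion $\Delta_{t+1}\le(1-\eta_t\mu)\Delta_t+\eta_t^2C$, with

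$$
C=6L\Gamma+8(E-1)^2G^2+\sum_k p_k^2\Big(\sigma_k^2-\tfrac1d\mathbf 1^T\Sigma_k\mathbf 1\Big). \tag{1}
$$

Here $\Gamma$ measures heterogeneity, $G$ bounds the gradients, and $\Sigma_k$ is the noise covariance of client $k$. The projection lowers the last term and never increases the distance between two gradients. FedZMG is therefore expected in [1] to drift less and converge faster than FedAvg. However, the first two terms of (1), which account for the drift, are the same as for FedAvg [4].

This paper asks how far those two terms can be improved, either by a better analysis or by a better direction. Theorem 1 shows that no analysis can prove FedZMG faster on every instance: its error can reach the worst-case order on a problem where FedAvg has no drift. Theorem 2 shows that a suitable direction deletes both terms, however heterogeneous the clients are. Theorem 3 shows that no method with subexponentially many queries can always find such a direction.

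Section II reviews related work and Section III defines the algorithm. Section IV contains the proofs, Section V discusses the results, and Section VI concludes.

## II. BACKGROUND AND RELATED WORK

FedZMG builds on Gradient Centralization, which Yong et al. [3] interpreted as gradient descent on a hyperplane. Upper bounds are also available for federated methods that use random subspaces [13]. Liu [14] gives an example in which client-specific projections stall and a shared projection succeeds. In the present paper the projection is shared, and its hyperplane contains the optimum.

For FedAvg, Koloskova et al. [5] give upper bounds in terms of the client gradients at the optimum. Lower bounds for constant learning rates appear in [6]–[8]. Wang [9] obtains a sharp trade-off between bias and conditioning for local updates described by a fixed positive filter. These are worst-case results, and they do not compare projected and unprojected updates on the same instance. Theorem 1 makes that comparison and covers varying learning rates. It borrows from [6] the use of a separate coordinate to rule out very small steps.

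Wang et al. [10] observed that the drift of FedAvg is governed by the average displacement of the clients from the optimum, which may vanish even when their gradients differ. That displacement is studied here as a function of the removed direction. Control variates correct drift with one vector per client [11], and an idealized version uses the client gradients at the optimum [12]. Theorem 2 is idealized too, but it uses one shared projection and no additive correction.

The tools below are classical. They are the parity of the degree of even maps [20], the Efron–Stein inequality [19], and the query lower bound for Brouwer fixed points [15], [16]. The shifted grids in Lemma 5 adapt a sampling device from fixed-point reductions [18]. Goldberg and Hollender [17] proved that finding zeros of general tangent fields on spheres is hard. The new step in Theorem 3 is to realize an arbitrary smooth even tangent field, up to scale, as the drift of well-conditioned convex clients.

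## III. FEDZMG WITH A GENERAL DIRECTION

### A. PROBLEM FORMULATION

The objective is $F=\sum_{k=1}^K p_kF_k$ on $\mathbb R^d$, where $d\ge2$, the weights $p_k>0$ sum to one, and $F_k(w)=\mathbb E\,F_k(w,\xi)$. Its minimizer is $w^*$. Norms are Euclidean unless marked otherwise.

### B. ALGORITHM DESCRIPTION

Let $P$ be an orthogonal projection. All clients start at $w_0$ and compute

$$
v_{t+1}^k=w_t^k-\eta_tP\,\nabla F_k(w_t^k,\xi_t^k),\qquad
w_{t+1}^k=\begin{cases}\sum_j p_jv_{t+1}^j&\text{if }E\mid t+1,\\ v_{t+1}^k&\text{otherwise.}\end{cases} \tag{2}
$$

Write $\bar w_t=\sum_kp_kw_t^k$. The choice $P=I$ is FedAvg. For a unit vector $u$, the choice $P=\Phi_u=I-uu^T$ is called FedZMG$(u)$. The algorithm analyzed in [1] has $u=\mathbf 1/\sqrt d$. As in that analysis, there is no momentum, weight decay or server learning rate.

FedZMG$(u)$ conserves $u^Tw$, so it can reach the optimum only if

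$$
u^T(w_0-w^*)=0. \tag{3}
$$

This condition is imposed in Lemma 1 of [1]. It is granted to FedZMG$(u)$ in every result below, including the lower bounds.

## IV. THEORETICAL ANALYSIS

### A. NOTATION AND ASSUMPTIONS

- **Assumption 1.** Every sample loss $F_k(\cdot,\xi)$ is $L$-smooth and $\mu$-strongly convex. Let $\kappa=L/\mu$.
- **Assumption 2.** The samples $\xi_t^k$ are independent, and the sample gradients are unbiased with uniformly bounded variance. Let
$$
\sigma_k^2(P)=\sup_w\mathbb E\|P(\nabla F_k(w,\xi)-\nabla F_k(w))\|^2 .
$$
- **Assumption 3.** The learning rates are deterministic and satisfy $0<\eta_t\le1/L$.

With exact gradients, Assumption 1 is the same as in [1]. With noise it is stronger, and the remark after Theorem 2 treats the weaker version. For additive noise, $\sigma_k^2(\Phi_u)=\operatorname{tr}\Sigma_k-u^T\Sigma_ku$, which is the quantity in (1).

For a horizon $T$, put $\Pi_t=\prod_{s=t}^{T-1}(1-\eta_s\mu)$.

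For exact gradients and a constant rate $\eta$, two more quantities are used. The *drift* $b(P)$ is the vector $\bar w_E-w^*$ after one round started at $w^*$. The *limiting error* $\operatorname{err}(P)$ is $\lim_{R\to\infty}\|\bar w_{RE}-w^*\|$ for a start in $w^*+\operatorname{range}P$.

### B. GEOMETRIC PROPERTIES OF THE PROJECTION

**Lemma 1 (Contraction).** Consider two runs of (2) whose local models lie in $w^*+\operatorname{range}P$, and let $N_t=\sum_kp_k\|w_t^k-\tilde w_t^k\|$. If they use the same samples at step $t$, then $N_{t+1}\le(1-\eta_t\mu)N_t$.

For exact gradients and a constant rate, $\operatorname{err}(P)$ exists, does not depend on the start, and satisfies

$$
\tfrac12\|b(P)\|\le\operatorname{err}(P)\le\frac{\|b(P)\|}{\eta\mu}. \tag{4}
$$

*Proof.* For a sample loss $f$, the function $\frac12\|w\|^2-\eta_tf(w)$ is convex and $(1-\eta_t\mu)$-smooth. Its gradient $Q(w)=w-\eta_t\nabla f(w)$ is therefore $(1-\eta_t\mu)$-Lipschitz. If $w-\tilde w\in\operatorname{range}P$, the difference after a local step is $P(Q(w)-Q(\tilde w))$. Averaging cannot increase $N_t$, so the first claim follows.

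One round is thus a contraction of $w^*+\operatorname{range}P$ with factor $\lambda=(1-\eta\mu)^E$. Its fixed point $w_\infty$ satisfies $\|w_\infty-w^*-b(P)\|\le\lambda\|w_\infty-w^*\|$. This gives (4), since $1+\lambda\le2$ and $1-\lambda\ge\eta\mu$. ∎

The second property comes from the identity $\Phi_{-u}=\Phi_u$, which makes the following classical fact applicable.

**Lemma 2 (Even tangent fields vanish).** If $B:S^{d-1}\to\mathbb R^d$ is continuous, $B(-u)=B(u)$ and $u^TB(u)=0$ for all $u$, then $B$ has a zero.

*Proof.* Otherwise let $\hat B=B/\|B\|$. The maps $u\mapsto u\cos s+\hat B(u)\sin s$, for $0\le s\le\pi/2$, form a homotopy of the sphere from the identity to $\hat B$. Hence $\hat B$ has degree one. But an even map of the sphere has even degree [20, Sec. 2.2]: for a smooth even approximation, the preimages of a regular value come in antipodal pairs. ∎

### C. KEY LEMMAS AND PROOFS

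The next lemma shows that heterogeneity does not enter the variance bound, so it matters only through the mean of the output.

**Lemma 3 (Bounding variance).** For every $E$ and every $w_0\in w^*+\operatorname{range}P$,

$$
\mathbb E\|\bar w_T-\mathbb E\bar w_T\|^2\le\sum_{t=0}^{T-1}\eta_t^2\,\Pi_{t+1}^2\sum_kp_k^2\sigma_k^2(P).
$$

*Proof.* Replace one sample $\xi_t^k$ by an independent copy $\xi'$, and call the new output $\bar w_T^{(k,t)}$. The two runs agree up to time $t$. At step $t$ only client $k$ changes, so

$$
N_{t+1}\le p_k\eta_t\|P(\nabla F_k(w_t^k,\xi_t^k)-\nabla F_k(w_t^k,\xi'))\|.
$$

Both samples are independent of $w_t^k$. Lemma 1 then gives

$$
\mathbb E\|\bar w_T-\bar w_T^{(k,t)}\|^2\le2p_k^2\eta_t^2\Pi_{t+1}^2\sigma_k^2(P).
$$

The Efron–Stein inequality [19, Thm. 3.1], applied to each coordinate, bounds the variance by half the sum of the left-hand sides over $k$ and $t$. ∎

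For a map $V$ on the sphere, let $\|V\|_{C^2}$ be the largest norm on the sphere of $y\mapsto V(y/\|y\|)$ and its first two derivatives. Up to scale, the drift can depend on the direction in an arbitrary way.

**Lemma 4 (Prescribing the drift).** Fix $E\ge2$ and $\eta\in(0,1/3]$. There is a constant $C_0=C_0(E,\eta)$ with the following property. Let $V:S^{d-1}\to\mathbb R^d$ be even and $C^2$, let $\rho\in[0,1]$, and let $0<\tau\le d^{-C_0}/(1+\|V\|_{C^2})$. Then there are $K=2d^2$ equally weighted clients, with $\mu=1$, $L=3$ and $w^*=0$, such that

$$
b(I)=\tau\rho\,e_1,\qquad b(\Phi_u)=\tau\,\Phi_uV(u)\quad\text{for every unit }u. \tag{5}
$$

The value and gradient of a client at any point are determined by the value and derivative of $V$ at one point.

*Proof.* Each client will have a small perturbation that acts only at its last local step. At that step its position reveals $\pm u$, unless its gradient is orthogonal to $u$.

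*Step 1: a spanning family.* Index the clients by

$$
\mathcal G=\{\pm e_i\}\cup\{\pm e_i\pm e_j:i<j\}.
$$

This set has $2d^2$ elements and sum zero. Put $q=4(E-1)$ and

$$
M(u)=uu^T+\sum_{g\in\mathcal G}(u^Tg)^2\,\|\Phi_ug\|^q\,(\Phi_ug)(\Phi_ug)^T.
$$

The matrix $M(u)$ fixes $u$ and preserves $u^\perp$. To bound it below, take a unit vector $v\perp u$, and choose $i,j$ with $|u_i|,|v_j|\ge d^{-1/2}$. There is $g\in\mathcal G$ with

$$
|u^Tg|\ge d^{-1/2},\qquad|v^Tg|\ge\tfrac12d^{-1/2}.
$$

Indeed, if $i=j$, take $g=e_i$. Otherwise each inequality fails for at most one of the three vectors $e_i-e_j$, $e_i$, $e_i+e_j$. Since $\|\Phi_ug\|\ge|v^Tg|$, it follows that

$$
M(u)\succeq d^{-1}(4d)^{-(q+2)/2}I. \tag{6}
$$

Define the even functions

$$
\tilde V(u)=V(u)-\rho\|\Phi_ue_1\|^qe_1,\qquad W_g(u)=(\Phi_ug)^TM(u)^{-1}\Phi_u\tilde V(u).
$$

By the definition of $M$,

$$
\sum_g(u^Tg)^2\|\Phi_ug\|^q\,W_g(u)\,\Phi_ug=\Phi_u\tilde V(u). \tag{7}
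$$

Let $\alpha_g=\rho$ for $g=e_1$ and $\alpha_g=0$ otherwise. Set $A_g(y)=\alpha_g+\|y\|^2W_g(y/\|y\|)$, with $A_g(0)=\alpha_g$. The second term is homogeneous of degree two, so its Hessian is bounded away from the origin. Hence $A_g$ has a Lipschitz gradient on $\mathbb R^d$.

*Step 2: the clients.* Put $c_j=(1-(1-2\eta)^j)/2$, $c=c_{E-1}$ and $r_j=c_j/c$. Then $0=r_0<\dots<r_{E-1}=1$. For client $g$, let $\ell_j(x)=\|x\|^2-r_jg^Tx$. Let $\theta$ be a fixed smooth radial cutoff that equals one for $\|x\|\le2$ and zero for $\|x\|\ge3$. With $x=-w/c$, define

$$
\psi_g(w)=\frac{\tau cK}{\eta}\,\theta(x)\,A_g(g-x)\,\ell_{E-1}(x)\prod_{j=0}^{E-2}\Big(\frac{\ell_j(x)}{1-r_j}\Big)^2,
$$

$$
F_g(w)=\|w\|^2+g^Tw+\psi_g(w).
$$

The matrix $M$ is a sum of $K+1$ polynomial terms whose first two derivatives are bounded in terms of $E$. By (6), $\|W_g\|_{C^2}\le d^{O(1)}(1+\|V\|_{C^2})$. On $\|x\|\le3$, the functions $\theta$ and $\ell_j$ have first and second derivatives bounded independently of $d$. The product rule therefore bounds the Lipschitz constant of $\nabla\psi_g$ by $\tau d^{C_0}(1+\|V\|_{C^2})\le1$, for a suitable $C_0(E,\eta)$. Thus $F_g$ is $1$-strongly convex and $3$-smooth.

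*Step 3: the trajectories.* For any orthogonal projection $P$,

$$
\ell_j(rPg)=r(r-r_j)\|Pg\|^2.
$$

The squared factors make $\nabla\psi_g$ vanish at $w=-c_jPg$ for $0\le j\le E-2$. In particular $\nabla F_g(0)=g$, so $w^*=0$. Since $c_{j+1}=(1-2\eta)c_j+\eta$, induction shows that a client started at $0$ is at $-c_jPg$ after $j\le E-1$ steps.

The last step is taken at $x=Pg$. There $\ell_{E-1}=0$ and $\nabla\ell_{E-1}=2Pg-g$, and the product of squares equals $\|Pg\|^q$. Hence

$$
P\nabla\psi_g(-cPg)=-\frac{\tau K}{\eta}\|Pg\|^qA_g(g-Pg)\,Pg.
$$

The unperturbed endpoints $-c_EPg$ average to zero, so

$$
b(P)=\tau\sum_g\|Pg\|^qA_g(g-Pg)\,Pg.
$$

For $P=I$ this is $\tau\rho e_1$. For $P=\Phi_u$, the identity $g-Pg=(u^Tg)u$ and the evenness of $W_g$ give $A_g(g-Pg)=\alpha_g+(u^Tg)^2W_g(u)$. Then (7) yields (5).

Finally, $F_g(w)$ and $\nabla F_g(w)$ involve $V$ only at $(g-x)/\|g-x\|$, and not at all if $x=g$. ∎

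**Lemma 5 (Encoding a fixed point).** Let $n=d-1$, $\Lambda\ge1$ and $\epsilon_0\in(0,1]$. Let $f:[0,1]^n\to[0,1]^n$ be $\Lambda$-Lipschitz in the maximum norm. There is a smooth even map $U:S^{d-1}\to\mathbb R^d$ such that:

1. $\|U\|_{C^2}\le d^{C_1}$, where $C_1$ depends only on $\Lambda$ and $\epsilon_0$;
2. the value and derivative of $U$ at any point can be computed from $d$ values of $f$;
3. any $u$ with $\|\Phi_uU(u)\|\le\epsilon_0/8$ yields, without further queries, a point $x$ with $\|f(x)-x\|_\infty\le\epsilon_0$.

*Proof.* Extend $f$ to $\mathbb R^n$ by clipping each coordinate of its argument to $[0,1]$. Put $a=\epsilon_0/(2\Lambda)$. Let $\beta:\mathbb R\to[0,1]$ be smooth and $1$-periodic, equal to zero within distance $1/(4d)$ of $\mathbb Z$, and equal to one at distance at least $1/(2d)$. It can be chosen with $|\beta'|=O(d)$ and $|\beta''|=O(d^2)$.

For $j=0,\dots,d-1$, let $m_j(z)$ be the lower corner of the cell containing $z$ in the grid $a(\mathbb Z+j/d)^n$. Define

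$$
\omega_j(z)=\prod_{i=1}^n\beta\Big(\frac{z_i}a-\frac jd\Big),\qquad
\tilde f(z)=\frac{\sum_j\omega_j(z)f(m_j(z))}{\sum_j\omega_j(z)}.
$$

Each coordinate gives a factor below one for at most one $j$. Since $n<d$, some $\omega_j(z)$ equals one, so the denominator is at least one. Each $\omega_j$ vanishes near the walls of its grid. Therefore $\tilde f$ is smooth, and its first two derivatives are polynomially bounded in $d$. It takes values in $[0,1]^n$, and $\|\tilde f-f\|_\infty\le\Lambda a=\epsilon_0/2$.

Fix a smooth odd function $\chi$ with $\chi(s)=1/s$ for $|s|\ge1$. Write $u=(u_1,u')$ and set

$$
z(u)=2\sqrt d\,\chi(2\sqrt d\,u_1)\,u',\qquad U(u)=\big(1,\tilde f(z(u))\big).
$$

This map is even and has properties 1 and 2.

For property 3, write $U(u)=su+r$ with $r=\Phi_uU(u)=(r_1,r')$. Then $|s|\le\sqrt d$ and $su_1=1-r_1\ge1/2$. Hence $2\sqrt d\,|u_1|\ge1$, and

$$
z=z(u)=\frac{u'}{u_1}=\frac{\tilde f(z)-r'}{1-r_1}.
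$$

It follows that $\|z-\tilde f(z)\|_\infty\le4\|r\|\le\epsilon_0/2$. Let $x$ be $z$ clipped to the cube. Then $\|x-\tilde f(z)\|_\infty\le\epsilon_0/2$ and $f(x)=f(z)$, which proves the claim. ∎

### D. THE MAIN THEOREMS

#### 1) A FIXED DIRECTION

**Theorem 1 (The projection can create drift).** Let $d\ge4$, $\kappa\ge16$ and $\zeta,D>0$. Let $u$ be any unit vector, for example $\mathbf 1/\sqrt d$. There are two equally weighted quadratic clients with exact gradients, and a start $w_0$ satisfying (3) with $\|w_0-w^*\|=D$, such that:

1. The projection halves the heterogeneity at the optimum: for both clients, $\|\nabla F_k(w^*)\|^2=2\zeta^2$ and $\|\Phi_u\nabla F_k(w^*)\|^2=\zeta^2$.
2. For every $E$ and every schedule with $\eta_t\le1/L$, the FedAvg average $\bar w_t$ equals the iterate of gradient descent on $F$, and $\|\bar w_T-w^*\|=D\,\Pi_0$.
3. For every $E\ge2$, every $R\ge1$ and every non-increasing schedule with $\eta_t\le1/L$, FedZMG$(u)$ satisfies
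$$
\|\bar w_{RE}-w^*\|\ge\min\Big\{\frac{3D}4,\ \frac{\sqrt\kappa\,\zeta}{64\mu(32R+\kappa)}\Big\}. \tag{8}
$$

*Proof.* Choose orthonormal coordinates $(a,x,y,z,\dots)$ with $z=u^Tw$. Put $h=L/4$ and $\delta=\sqrt{\mu/h}$, and define

$$
F_\pm(w)=\frac\mu2\|w\|^2+\frac h2\big(\delta x\mp(y+z)\big)^2\mp\zeta(y-z),\qquad w_0=De_a.
$$

The eigenvalues of each Hessian are $\mu$ and $2\mu+L/2\le L$. Also $\nabla F_\pm(0)=\mp\zeta(e_y-e_z)$. Thus $w^*=0$, condition (3) holds, and part 1 follows.

On the plane spanned by $e_a$ and $e_y-e_z$, the gradients are $\nabla F_\pm(w)=\mu w\mp\zeta(e_y-e_z)$. All FedAvg iterates stay in this plane, and $\bar w_{t+1}=(1-\eta_t\mu)\bar w_t$. This proves part 2.

Under FedZMG$(u)$, the coordinate $z$ stays zero. By symmetry, the two clients have the same $a$ and $x$ and opposite values of $y$. Averaging therefore resets $y$ to zero and leaves $a$ and $x$ unchanged. Between resets, client $+$ follows

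$$
x_{t+1}=(1-2\mu\eta_t)x_t+\eta_th\delta\,y_t,\qquad
y_{t+1}=\big(1-(\mu+h)\eta_t\big)y_t+\eta_t(h\delta\,x_t+\zeta).
$$

All coefficients are nonnegative, so $x_t,y_t\ge0$. Within a round, $y_{t+1}\ge(1-L\eta_t)y_t+\eta_t\zeta$. Let $s_t$ be the sum of the rates already used in the current round. Then

$$
y_t\ge\frac\zeta L\big(1-e^{-Ls_t}\big)\ge\frac{\zeta s_t}{1+Ls_t}. \tag{9}
$$

Let $T=RE$. If $\sum_{t<T}\eta_t<1/(4\mu)$, then $a_T=D\Pi_0\ge3D/4$ and (8) holds. Otherwise let $t_0$ be the largest index with $\sum_{t=t_0}^{T-1}\eta_t\ge1/(4\mu)$. For $t\ge t_0$, maximality gives $\prod_{s=t+1}^{T-1}(1-2\mu\eta_s)\ge1/2$. Hence

$$
x_T\ge\frac{h\delta}2\sum_{t=t_0}^{T-1}\eta_ty_t. \tag{10}
$$

Put $s_*=1/(32\mu R)$. Call a step $t\in[t_0,T-1]$ *opening* if $E\mid t$. Call any other step *early* if $s_t<s_*$ and *late* otherwise.

Since $E\ge2$, each opening step after $t_0$ is preceded by a non-opening step with at least the same rate. The non-opening steps therefore have total rate at least

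$$
\frac12\Big(\frac1{4\mu}-\frac1L\Big)\ge\frac3{32\mu}.
$$

Suppose $t$ is the last early step of a round that opens at $t'$. The early steps of that round have total rate at most $s_t+\eta_t-\eta_{t'}\le s_t<s_*$. Over all rounds, the early steps thus have total rate at most $1/(32\mu)$.

This leaves a total rate of at least $1/(16\mu)$ for the late steps. At each of them, (9) gives $y_t\ge\zeta/(\mu(32R+\kappa))$. Substituting these bounds and $h\delta=\mu\sqrt\kappa/2$ into (10) proves (8). ∎

The order in (8) is the worst possible. Under (3), FedZMG$(u)$ is FedAvg applied to the restrictions of the clients to a hyperplane. Suppose the weights are equal, the gradients are exact, and $\sum_kp_k\|\Phi_u\nabla F_k(w^*)\|^2\le\zeta^2$. Then [5, Thm. 2] shows that a tuned constant rate reaches distance $\epsilon$ in $\tilde O(\kappa+\sqrt\kappa\,\zeta/(\mu\epsilon))$ rounds. For $\epsilon<3D/4$, Theorem 1 requires

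$$
R\ge\frac{\sqrt\kappa\,\zeta}{2048\,\mu\epsilon}-\frac\kappa{32}.
$$

The two bounds agree up to logarithms for small $\epsilon$. On the same instance, FedAvg with $\eta=1/(4L)$ needs a single round once $E\ge4\kappa\ln(D/\epsilon)$.

#### 2) THE BEST DIRECTION

**Theorem 2 (One direction removes all drift).** Fix an instance satisfying Assumptions 1 and 2, a schedule satisfying Assumption 3, and any $E,T\ge1$. There is a unit vector $u$, depending on these data, such that for every start satisfying (3), FedZMG$(u)$ obeys

$$
\mathbb E\|\bar w_T-w^*\|^2\le\Pi_0^2\|w_0-w^*\|^2+\sum_{t=0}^{T-1}\eta_t^2\,\Pi_{t+1}^2\sum_kp_k^2\sigma_k^2(\Phi_u). \tag{11}
$$

In particular, the schedule $\eta_t=1/(\mu t+L)$ gives

$$
\mathbb E\|\bar w_T-w^*\|^2\le\frac{\sum_kp_k^2\sigma_k^2(\Phi_u)}{\mu^2T}+\frac{\kappa^2\|w_0-w^*\|^2}{T^2}. \tag{12}
$$

For exact gradients and a constant rate, one direction serves all rounds: $\|\bar w_{RE}-w^*\|\le(1-\eta\mu)^{RE}\|w_0-w^*\|$ for every $R$.

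*Proof.* Let $B(u)=\mathbb E\bar w_T-w^*$ for the run of FedZMG$(u)$ started at $w^*$. For fixed samples, $\bar w_T$ is continuous in $u$. The contraction of a local step gives

$$
\|\bar w_T-w^*\|\le\sum_{t<T}\sum_k\eta_tp_k\|\nabla F_k(w^*,\xi_t^k)\|.
$$

This bound is square integrable and independent of $u$, so $B$ is continuous by dominated convergence. Every update is orthogonal to $u$, so $u^TB(u)=0$. Since $\Phi_{-u}=\Phi_u$, the field is even. Lemma 2 provides a direction with $B(u)=0$.

Now couple the run from $w_0$ with the run from $w^*$, using the same samples. Lemma 1 gives $\|\mathbb E\bar w_T-w^*\|\le\Pi_0\|w_0-w^*\|$. Adding the variance bound of Lemma 3 proves (11).

For $\eta_t=1/(\mu t+L)$, the products telescope to $\Pi_t=(t+\kappa-1)/(T+\kappa-1)$. Thus $\eta_t\Pi_{t+1}\le1/(\mu T)$ and $\Pi_0\le\kappa/T$, which gives (12).

For the last claim, choose $u$ for the horizon $T=E$. Then $w^*$ is a fixed point of one round, and Lemma 1 applies. ∎

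*Remark.* Suppose only the functions $F_k$ are smooth and strongly convex, as in [1]. Choose $u$ for exact gradients, and let $\tilde w_t^k$ be the exact run from $w^*$. By unbiasedness, each step multiplies $\sum_kp_k\mathbb E\|w_t^k-\tilde w_t^k\|^2$ by at most $(1-\eta_t\mu)^2$ and adds at most $\eta_t^2\sum_kp_k\sigma_k^2(\Phi_u)$. Hence (11) holds with $p_k$ in place of $p_k^2$, still without a heterogeneity term.

#### 3) FINDING A DIRECTION

The following result is due to Babichenko [16], who extended the deterministic bound of Hirsch, Papadimitriou and Vavasis [15].

**Fixed-point lower bound.** There are absolute constants $\Lambda\ge1$, $\epsilon_0\in(0,1]$ and $c_0>0$ with the following property for all large $n$. Suppose a randomized algorithm has value queries to a map $f:[0,1]^n\to[0,1]^n$ that is $\Lambda$-Lipschitz in the maximum norm. If, for every such map, it finds $x$ with $\|f(x)-x\|_\infty\le\epsilon_0$ with probability at least $1/2$, then it makes at least $2^{c_0n}$ queries in the worst case.

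In the next theorem, a query returns the exact value and gradient of one client at any point of $\mathbb R^d$.

**Theorem 3 (Useful directions are hard to find).** Fix $E\ge2$, a constant rate $\eta\in(0,1/3]$, and $\rho\in[0,1]$. There are an absolute constant $c_1>0$ and a constant $C_2=C_2(E,\eta)$ such that the following holds for all large $d$. There are $\varepsilon\ge d^{-C_2}$ and a family of instances with $2d^2$ clients, exact gradients, $\mu=1$, $L=3$ and $w^*=0$, for which:

1. every instance has $\eta\rho\varepsilon/2\le\operatorname{err}(I)\le\rho\varepsilon$;
2. every instance has a direction $u$ with $\operatorname{err}(\Phi_u)=0$;
3. any randomized algorithm that, on every instance, outputs with probability at least $1/2$ a direction with $\operatorname{err}(\Phi_u)\le d\,\varepsilon$ makes at least $2^{c_1d}$ queries in the worst case.

*Proof.* Take a map $f$ from the fixed-point problem in dimension $n=d-1$, and let $U$ be given by Lemma 5. Apply Lemma 4 with

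$$
V=\frac{16d}{\eta\epsilon_0}\,U.
$$

The bound on $\|U\|_{C^2}$ is uniform in $f$, so one value $\tau=d^{-C_2}$ works for all $f$. Put $\varepsilon=\tau/\eta$. Part 1 follows from (4) and (5), and part 2 follows from Theorem 2.

If $\operatorname{err}(\Phi_u)\le d\varepsilon$, then (4) gives $\|b(\Phi_u)\|\le2d\tau/\eta$. By (5), this means $\|\Phi_uU(u)\|\le\epsilon_0/8$. Lemma 5 then yields an $\epsilon_0$-approximate fixed point of $f$.

By Lemmas 4 and 5, each client query can be answered with at most $d$ queries to $f$. The algorithm therefore needs at least $2^{c_0(d-1)}/d$ queries. This exceeds $2^{c_0d/2}$ for large $d$. ∎

## V. DISCUSSION

### A. ANALYZING THE RESULTS

Theorem 1 is consistent with the upper bound in [1], but it shows that a smaller constant in (1) does not imply a smaller error. For the schedules $\eta_t=\beta/(t+\gamma)$ with $\beta\mu>1$ used there, the FedAvg distance on this instance is $O(T^{-\beta\mu})$. The FedZMG distance is $\Omega(1/T)$, so their ratio is unbounded. Adding a little noise along $\mathbf 1$ makes (1) strictly smaller than the FedAvg constant. That noise leaves FedZMG unchanged and alters the FedAvg error at a given horizon by an arbitrarily small amount.

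Theorem 2 gives the other extreme. The terms $6L\Gamma$ and $8(E-1)^2G^2$ are absent from (11), which holds even with one communication round, $E=T$. The rest of (11) cannot be lowered in general, since it is an equality for clients with Hessian $\mu I$ and additive noise.

The ideal direction works by making the client displacements cancel, and it need not make the clients similar. In Lemma 4, $\sum_ggg^T$ is a multiple of the identity. Every direction therefore retains the same fraction $1-1/d$ of the squared client gradients at the optimum. Yet in Theorem 3 one direction removes all drift, while the directions that can be found efficiently in the worst case increase it.

With $\rho=1$, FedAvg has a nonzero limiting error, and it is exponentially hard to find a direction within a factor $d$ of that error. With $\rho=0$, FedAvg is exact, and it is exponentially hard to find a direction that does no harm.

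### B. LIMITATIONS AND FUTURE WORK

Theorem 2 is an existence result. Its direction depends on the instance, including the optimum, and on the schedule and horizon.

The two lower bounds concern constructed instances, so they do not dispute the neural network experiments in [1]. Theorem 1 does not cover a server learning rate or non-monotone schedules. Theorem 3 uses non-quadratic clients and errors that are inverse polynomial in $d$. It also concerns a single removed direction. Whether a few additional directions make a drift-free subspace easy to find is left open.

## VI. CONCLUSION

This paper examined how far the convergence analysis of FedZMG can be improved for smooth strongly convex clients, under its own initialization condition. The all-ones direction can turn a problem without drift into one with drift of the worst-case order. A direction fitted to the instance, schedule and horizon always removes the heterogeneity terms. In the worst case, finding such a direction takes exponentially many gradient queries.

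## REFERENCES

[1] F. Zantalis, E. Zervas, and G. Koulouras, "FedZMG: Efficient client-side optimization in federated learning," arXiv:2602.18384, 2026.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] H. Yong, J. Huang, X. Hua, and L. Zhang, "Gradient centralization: A new optimization technique for deep neural networks," ECCV, 2020.

[4] X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang, "On the convergence of FedAvg on non-IID data," ICLR, 2020.

[5] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," ICML, 2020.

[6] B. Woodworth, K. K. Patel, and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," NeurIPS, 2020.

[7] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," AISTATS, 2022.

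[8] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang, "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," arXiv:2607.14731, 2026.

[9] M. Wang, "Faster to the wrong answer: The price of local updates in federated optimization," arXiv:2611.24057, 2026.

[10] J. Wang, R. Das, G. Joshi, S. Kale, Z. Xu, and T. Zhang, "On the unreasonable effectiveness of federated averaging with heterogeneous data," arXiv:2206.04723, 2022.

[11] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. U. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," ICML, 2020.

[12] E. Gorbunov, F. Hanzely, and P. Richtárik, "Local SGD: Unified theory and new efficient methods," AISTATS, 2021.

[13] Y. He, Z. Huang, J. Geng, and K. Yuan, "FedSLoP: Memory-efficient federated learning with low-rank gradient projection," arXiv:2604.24012, 2026.

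[14] J. Liu, "FedLore: Communication and memory efficient federated learning via shared gradient low-rank projection," arXiv:2610.01620, 2026.

[15] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *J. Complexity*, vol. 5, 1989.

[16] Y. Babichenko, "Query complexity of approximate Nash equilibria," *J. ACM*, vol. 63, no. 4, 2016.

[17] P. W. Goldberg and A. Hollender, "The hairy ball problem is PPAD-complete," *J. Comput. Syst. Sci.*, vol. 122, 2021.

[18] X. Chen, X. Deng, and S.-H. Teng, "Settling the complexity of computing two-player Nash equilibria," *J. ACM*, vol. 56, no. 3, 2009.

[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[20] A. Hatcher, *Algebraic Topology*. Cambridge University Press, 2002.
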